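# SHARP PERFORMANCE BOUNDS FOR FORWARDS INDUCTION IN BAYESIAN DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A forwards induction policy repeatedly chooses a policy and a stopping time with the best discounted reward rate, and carries them out. It is optimal for bandits with independent arms. We ask how much it can lose in a general Bayesian sequential decision problem, and find the worst case exactly. In discrete time with non-negative rewards it earns at least $1/e$ of the Bayes value, whatever the prior and however the actions are correlated. We give the best constant for every discount factor. In semi-Markov problems with arbitrary bounded costs, its loss is at most one prior standard deviation of the conditional cost of a Bayes policy. We give the exact worst case for every distribution of that cost. No constant fraction is guaranteed if stage lengths are fixed in advance, or if the rate is re-optimized after every decision.

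**KEY WORDS:** Correlated bandits; cost rate; forwards induction; maximal inequality; semi-Markov decision process.

## 1. INTRODUCTION

Forwards induction (see Gittins (1979, 1989)) controls a discounted decision process in stages. Each stage follows a policy up to a stopping time, the two being chosen to give the best expected reward per unit of expected discounted time. For bandits with independent arms the procedure is optimal. In general it is not, since the rate ignores the state in which a stage ends.

Glazebrook (1991) assesses the procedure for scheduling under precedence constraints, and Glazebrook and Gittins (1993) bound its suboptimality for general Markov decision processes. See Qu and Gittins (2011) for an application in which it performs well without being optimal. As far as we know, this literature contains no guarantee by an absolute constant for dependent arms.

Glazebrook, Bailey and Whitaker (1991) fix the number of decisions in each stage and apply the resulting *cost-rate heuristics* to Bayesian problems. Their bounds are small when the prior is concentrated or when much discounting takes place within a stage. They involve the prior standard deviation $\sigma$ of the conditional cost of a Bayes policy. This prompts a question. If the prior is diffuse and discounting is light, how much can be lost by optimizing rates, and does it matter that the stopping time has been fixed? Write $V$ for the Bayes value. Our answers are as follows:

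(i) In discrete time with non-negative rewards and discount factor $\alpha$, forwards induction earns at least
$$\max_{k\ge1}\,k(1-\alpha)\alpha^{k-1}\,V\ \ge\ V/e .$$
The constant is best possible for every $\alpha$, even among bandits with finitely many arms and parameter values. If rates are maximized only to within a factor $\rho$, the guarantee is multiplied by $\rho$.

(ii) In semi-Markov problems with rewards of either sign, forwards induction loses at most $\sigma$, for every $\alpha$. The exact worst case is a Hardy–Littlewood average of the conditional value of a Bayes policy.

(iii) Cost-rate heuristics with bounded stage lengths can earn an arbitrarily small fraction of $V$. So can the policy which recomputes the best rate after every decision.

The closest guarantees of type (i) concern other models. Chan and Farias (2009) obtain a factor of two for myopic policies in stochastic depletion problems. Happach, Hellerstein and Lidbetter (2022), extending Feige, Lovász and Tetali (2004), analyze maximum-ratio rules for deterministic ordering problems. Gergatsouli and Tzamos (2023) treat Weitzman's rule for correlated boxes, comparing it with policies whose order of search is fixed. Our comparison is with the fully adaptive optimum, and we impose no structure on the information which actions provide.

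Section 2 describes the model. Section 3 develops bounds for general processes, and shows that (i) holds whenever no action is worse than a period of idleness. Section 4 treats Bayesian problems. Section 5 constructs the worst cases and proves (iii).

## 2. SEMI-MARKOV DECISION PROCESSES AND FORWARDS INDUCTION

Our decision processes have the following elements:

(i) **States and actions.** The state space is standard Borel and the action set is finite. The non-empty set of available actions may depend measurably on the state. Decisions are taken at epochs $0=t_0<t_1<\cdots$, and $X_i$ is the state at $t_i$.

(ii) **Transitions.** The decision at $t_i$ produces a reward $r_i$, a sojourn time $Y_i=t_{i+1}-t_i$ and the state $X_{i+1}$. Their joint law depends, measurably, on the current state and action only. Rewards are bounded, and costs are negative rewards. By *discrete time* we mean that $Y_i\equiv1$.

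(iii) **Values.** Fix $\alpha\in(0,1)$. Policy $\pi$ earns $R(\pi,x)=E_\pi\sum_i\alpha^{t_i}r_i$ from state $x$, and $V(x)=\sup_\pi R(\pi,x)$.

We assume the following throughout.

**Condition 1.** There is $\bar\alpha<1$ such that $E(\alpha^{Y}\mid x,a)\le\bar\alpha$ for all states $x$ and available actions $a$.

Then $t_i\to\infty$ almost surely, and the standard theory applies (Blackwell (1965), Ross (1970)). The value satisfies the optimality equation, and a stationary optimal policy $\pi^*$ exists. A policy is optimal exactly when, almost surely, all its actions attain the maximum in that equation.

**Definition 1.** A *plan* is a policy $\pi$ together with a stopping time $\nu\in\{1,2,\dots,\infty\}$, which counts decisions. Its *rate* from state $x$ is
$$\Gamma(\pi,\nu,x)=E_\pi\Big(\sum_{i<\nu}\alpha^{t_i}r_i\Big)\Big/E_\pi\big(1-\alpha^{t_\nu}\big),$$
where $\alpha^{t_\infty}=0$. The supremum over plans is denoted $\Gamma(x)$.

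The denominator is at least $(1-\bar\alpha)E_\pi\sum_{i<\nu}\alpha^{t_i}$, so rates are bounded. The plan $(\pi^*,\infty)$ shows that
$$\Gamma(x)\ge V(x).\tag{1}$$

Following Whittle (1980), levy a charge $\gamma(1-\alpha^Y)$ on each decision and allow the decision-maker to stop. The best *net gain* is
$$W(x,\gamma)=\sup_{\pi,\ \nu\ge0}E_\pi\sum_{i<\nu}\alpha^{t_i}\{r_i-\gamma(1-\alpha^{Y_i})\}.$$
The optimality equation is $W(x,\gamma)=\max\{0,\max_aQ(x,a,\gamma)\}$, where
$$Q(x,a,\gamma)=E\{r_0-\gamma(1-\alpha^{Y_0})+\alpha^{Y_0}W(X_1,\gamma)\mid x,a\}.$$
The next result is standard.

**Lemma 1.** Let $\gamma=\Gamma(x)$. Some plan has rate $\gamma$ from $x$. Under any such plan, almost surely, each action $a$ taken in a state $y$ satisfies $Q(y,a,\gamma)=W(y,\gamma)$.

**Proof.**

The net gain of a plan is $\{\Gamma(\pi,\nu,x)-\gamma\}E_\pi(1-\alpha^{t_\nu})$, and the last factor lies in $[1-\bar\alpha,1]$. The supremum of these gains, which is $\max_aQ(x,a,\gamma)$, is therefore zero. Hence $W(x,\gamma)=0$, and a plan has rate $\gamma$ exactly when it is optimal for the charged problem. One such plan takes a maximizing action and then continues optimally. The last assertion is the characterization of optimal policies quoted above. ∎

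**Definition 2.** Let $0<\rho\le1$. A *$\rho$-forwards induction policy* operates in stages, which begin at epochs $0=T_0<T_1<\cdots$. If the state at $T_n$ is $y$, it selects (measurably) a plan whose rate $\gamma_n$ from $y$ is at least $\rho\Gamma(y)$. It follows that plan until the plan stops, at time $T_{n+1}$. If a stage never ends, all later $T_n$ are infinite. When $\rho=1$ we speak of a *forwards induction policy*.

**Comment.**

The cost-rate heuristics of Glazebrook, Bailey and Whitaker (1991) prescribe a constant value of $\nu$ at the start of each stage and optimize over $\pi$ alone.

## 3. GENERAL PERFORMANCE BOUNDS FOR FORWARDS INDUCTION

Fix an initial state $x$ and a $\rho$-forwards induction policy $\hat\pi$. Expectations in this section are taken under $\hat\pi$. Put $\lambda=-\ln\alpha$ and
$$g(t)=E\sum_n\gamma_n1(T_n\le t<T_{n+1}),\qquad A(t)=\int_0^t\lambda\alpha^sg(s)\,ds,\qquad m=E\inf_{i\ge0}V(X_i).$$
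Thus $g(t)$ is the mean rate of the plan in force at time $t$. The following accounting is essentially the prevailing charge argument of Weber (1992).

**Lemma 2.** $R(\hat\pi,x)=A(\infty)$, and $g(t)\ge\rho m$ for all $t$.

**Proof.**

By Definition 1, conditional on the history at $T_n$, the discounted reward from stage $n$ has the same mean as
$$\gamma_n(\alpha^{T_n}-\alpha^{T_{n+1}})=\gamma_n\int_{T_n}^{T_{n+1}}\lambda\alpha^s\,ds.$$
Summing over $n$ gives the first assertion. The second follows from (1). ∎

Let $I(t)$ be the least $i$ with $t_i\ge t$, and write
$$h(t)=E\Big\{\sum_{i<I(t)}\alpha^{t_i}r_i+\alpha^{t_{I(t)}}V(X_{I(t)})\Big\}.$$
This is the reward from following $\hat\pi$ before time $t$ and acting optimally thereafter. Glazebrook, Bailey and Whitaker (1991, Corollary 5) make such a switch at the end of a stage. Switching at a fixed time, possibly within a stage, yields our main inequality.

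**Lemma 3.** For every $t\ge0$,
$$\rho\,h(t)\le A(t)+\alpha^tg(t).\tag{2}$$

**Proof.**

On the event $T_n\le t$, consider the following rival to the plan chosen at $T_n$. The rival takes the same actions at epochs before $t$. If $T_{n+1}\le t$, it stops at $T_{n+1}$. Otherwise it adopts $\pi^*$ at epoch $t_{I(t)}$ and never stops. The rival is itself a plan, so $\rho$ times its rate is at most $\gamma_n$.

Discounted to time $0$, the numerator and denominator of its rate are the conditional means, given the history at $T_n$, of
$$S_n=\sum_{i:\ T_n\le t_i<T_{n+1}\wedge t}\alpha^{t_i}r_i+1(T_{n+1}>t)\,\alpha^{t_{I(t)}}V(X_{I(t)})$$
and
$$D_n=\alpha^{T_n}-1(T_{n+1}\le t)\,\alpha^{T_{n+1}}=\int_{T_n}^{T_{n+1}\wedge t}\lambda\alpha^s\,ds+\alpha^t\,1(T_{n+1}>t).$$
It follows that
$$\rho E(S_n;\,T_n\le t)\le E(\gamma_nD_n;\,T_n\le t).$$
Sum over $n$, the series converging absolutely by Condition 1. Exactly one $n$ satisfies $T_n\le t<T_{n+1}$. Hence the left sides add to $\rho h(t)$ and the right sides to $A(t)+\alpha^tg(t)$. ∎

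**Theorem 4.** For every $t\ge0$,
$$R(\hat\pi,x)\ge\rho\Big\{\int_0^t\lambda\alpha^{t-s}h(s)\,ds+\alpha^tm\Big\}.\tag{3}$$
In discrete time, for every integer $k\ge1$,
$$R(\hat\pi,x)\ge\rho\Big\{(1-\alpha)\sum_{i=0}^{k-1}\alpha^{k-1-i}h(i)+\alpha^km\Big\}.\tag{4}$$

**Proof.**

Lemma 2 gives $R(\hat\pi,x)\ge A(t)+\rho\alpha^tm$. The function $A$ is absolutely continuous, $A(0)=0$, and by (2)
$$\frac{d}{ds}\{\alpha^{-s}A(s)\}=\lambda\alpha^{-s}\{A(s)+\alpha^sg(s)\}\ge\rho\lambda\alpha^{-s}h(s)$$
almost everywhere. Integration gives (3).

In discrete time $g$ is constant on each interval $[i,i+1)$. Hence, by (2),
$$A(i+1)=A(i)+(1-\alpha)\alpha^ig(i)\ge\alpha A(i)+\rho(1-\alpha)h(i).$$
Iteration gives (4). ∎

**Definition 3.** For $0\le z\le1$, let
$$\kappa_\alpha(z)=\max_{k\ge1}\{k(1-\alpha)\alpha^{k-1}+\alpha^kz\}.$$

A second form of this increasing function will be useful. Write $b=(1-\alpha)/\alpha$. For real $j\ge0$, let $\langle j\rangle$ denote a random variable with values in $\{\lfloor j\rfloor,\lceil j\rceil\}$ and mean $j$.

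If $z=1-jb$, the $k$th term in Definition 3 equals $\alpha^k\{1+(k-j)b\}$. This is the affine function of $j$ which agrees with $\alpha^j$ at $j=k-1$ and $j=k$. By convexity, the maximum over $k$ is the linear interpolant of $\alpha^j$ between the integers. Since $\alpha=(1+b)^{-1}\ge e^{-b}$, we obtain
$$\kappa_\alpha(z)=E\,\alpha^{\langle(1-z)/b\rangle}\ge\alpha^{(1-z)/b}\ge e^{z-1}.\tag{5}$$
In particular $\kappa_\alpha$ is continuous, and $\kappa_\alpha(z)\to e^{z-1}$ as $\alpha\to1$.

**Condition 2.** Time is discrete, rewards are non-negative, and for all states $y$ and available actions $a$,
$$E\{r_0+\alpha V(X_1)\mid y,a\}\ge\alpha V(y).$$

In words, no action is worse than doing nothing for one period.

**Theorem 5.** If Condition 2 holds and $V=V(x)>0$, then
$$R(\hat\pi,x)\ \ge\ \rho\,\kappa_\alpha(m/V)\,V\ \ge\ \rho\,\kappa_\alpha(0)\,V\ \ge\ \rho V/e .$$

**Proof.**

We have $0\le m\le V$ and $h(0)=V$. By Condition 2,
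$$h(k+1)\ge E\Big\{\sum_{i<k}\alpha^ir_i+\alpha^{k+1}V(X_k)\Big\}\ge\alpha h(k).$$
Thus $h(i)\ge\alpha^iV$ for all $i$. Substitute in (4), maximize over $k$ and use (5). ∎

**Comments.**

1. Some condition is needed. Suppose that one action pays $1$ and leaves the state unchanged, while another pays $2$ and ends all rewards. Forwards induction takes the second. For $\alpha>1/2$ it earns the fraction $2(1-\alpha)$ of the optimum.

2. Condition 2 covers preemptive scheduling on one machine, with arbitrary precedence constraints and arbitrarily dependent jobs. Let each job carry a sequence of outcomes, the sequences having any joint law. A period of processing reveals the job's next outcome and pays a non-negative reward determined by it. Idling is allowed. After processing any available job $a$ for one period, we may imitate the optimal policy for the original state. When that policy first calls for $a$, we supply the stored outcome without spending a period. This is feasible, and collects each of that policy's rewards at most one period late.

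3. Theorem 5 converts any method for approximating the best rate into one for approximating the best total reward. Happach, Hellerstein and Lidbetter (2022) give a reduction of this kind for deterministic ordering problems, also by splicing an optimal solution onto a greedy one. We do not claim that the best rate is easy to compute in general.

## 4. BAYESIAN SEQUENTIAL DECISION PROBLEMS

A *Bayesian problem* has the following elements:

(i) An unknown parameter $\theta$ in a standard Borel space, with prior $x$.

(ii) A finite set of actions, all available at every epoch.

(iii) For each action $a$, an observation whose law, given $\theta$ and the past, depends (measurably) on $\theta$ and $a$ only. The observation includes the bounded reward and the sojourn time. Condition 1 holds conditionally on $\theta$, with a common $\bar\alpha$.

Taking the posterior as the state gives a process of the kind described in Section 2. This class contains the problems of Glazebrook, Bailey and Whitaker (1991, Section 4), including their replacement model. It also contains bandits with bounded rewards and any joint prior on the arms.

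Regard a Bayes policy for the prior $x$ as a rule which maps observations to actions. Let $f(\theta)$ be its expected total reward given $\theta$. Under the prior, $f$ has mean $V=V(x)$. Denote its standard deviation by $\sigma$ and its non-decreasing quantile function by $q$.

**Definition 4.** The *lower Hardy–Littlewood average* of $f$ is
$$\mu=\int_0^1H(s)\,ds=\int_0^1q(s)\ln(1/s)\,ds,\qquad\text{where } H(s)=\frac1s\int_0^sq(v)\,dv .$$

Part (a) of the next lemma is the observation behind inequality (20) of Glazebrook, Bailey and Whitaker (1991). Part (b) rests on martingale inequalities of Blackwell and Dubins (1963) and Dubins and Schwarz (1988), whose short proofs we include.

**Lemma 6.** Under any policy, let $Z_i$ be the posterior mean of $f(\theta)$ at epoch $t_i$. Then

(a) $V(X_i)\ge Z_i$ for all $i$;

(b) $E\inf_iV(X_i)\ge\mu\ge V-\sigma$.

**Proof.**

(a) At $t_i$ we may discard the observations made so far and start the Bayes policy for $x$ afresh. This has expected reward $Z_i$.

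(b) The sequence $Z_i$ is a bounded martingale. Put $Z_*=\inf_iZ_i$, and let $y$ be such that $s=P(Z_*<y)>0$. Stopping when $Z_i$ first falls below $y$ gives $E(f;Z_*<y)<ys$. The integral of $f$ over an event of probability $s$ is at least $sH(s)$, so $H(s)<y$.

Let $U$ be uniform on $(0,1)$. Since $H$ is non-decreasing, $P\{H(U)<y\}\ge s$. Thus $Z_*$ is stochastically at least $H(U)$, and $EZ_*\ge\mu$. With (a), this proves the first inequality. Finally, $\ln U$ has mean $-1$ and variance $1$, so
$$V-\mu=\operatorname{cov}\{q(U),\ln U\}\le\sigma.\tag{6}$$
∎

**Theorem 7.** In every Bayesian problem, every forwards induction policy satisfies
$$R(\hat\pi,x)\ge\mu\ge V-\sigma .$$

**Proof.**

Lemma 2 gives $R(\hat\pi,x)\ge m$. Apply Lemma 6(b). ∎

**Theorem 8.** Let $\hat\pi$ be a $\rho$-forwards induction policy for a Bayesian problem with non-negative rewards and $V>0$.

(a) In discrete time,
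$$R(\hat\pi,x)\ \ge\ \rho\,\kappa_\alpha(\mu/V)\,V\ \ge\ \rho V\exp\{-\min(1,\sigma/V)\}.$$

(b) If all sojourn times are at most $d$, then $R(\hat\pi,x)\ge\rho\,\alpha^dV/e$.

**Proof.**

(a) Lemma 6(a), with any state $y$ as prior, shows that $E\{V(X_1)\mid y,a\}\ge V(y)$. Hence Condition 2 holds. Now use Theorem 5, inequality (5) and $m\ge\mu\ge\max(0,V-\sigma)$.

(b) Since $t_{I(t)}\le t+d$, Lemma 6(a) and optional stopping give
$$h(t)\ge\alpha^{t+d}EZ_{I(t)}=\alpha^{t+d}V.$$
By (3), $R(\hat\pi,x)\ge\rho\lambda t\,\alpha^{t+d}V$. Take $t=1/\lambda$. ∎

**Comments.**

1. The quantity $\sigma$ is the one which appears in Theorem 6 of Glazebrook, Bailey and Whitaker (1991). Their bound for cost-rate heuristics adds terms of this kind over all stages, and the constants in their final estimate grow without limit as $\alpha\to1$. When the stopping time is optimized as well, a single $\sigma$ suffices.

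2. Suppose that the Bayes cost is $C>0$ and that the conditional cost $-f$ lies in $[0,\bar C]$. Then $-H(s)\le\min(\bar C,C/s)$. Hence forwards induction costs at most $C\{1+\ln(\bar C/C)\}$.

3. Suppose that the prior has two points, as in their numerical study of replacement, and let $p$ be the probability of the point with the smaller value of $f$. By (6), forwards induction loses at most $p\ln(1/p)\,|f(\theta_1)-f(\theta_2)|$.

## 5. WORST-CASE MODELS

By a *bandit* we mean a discrete-time Bayesian problem with finitely many parameter values and non-negative rewards, in which only the reward is observed.

We first build a bandit in which information arrives according to a prescribed martingale, at most one step per period. Let $\xi_0,\dots,\xi_n$ be a random path from the root to a leaf of a finite tree of depth $n$. Let $f$ be a positive function of the leaf, with mean $1$ and maximum $F$, and put $u_k=E(f\mid\xi_k)$.

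To prevent the decision-maker from skipping ahead, we use the secret sharing scheme of Shamir (1979). Identify the nodes with distinct elements of a large finite field, and choose distinct non-zero elements $\beta_1,\dots,\beta_n$. Given the path, let $P_1,\dots,P_n$ be independent, with $P_l$ uniform among the polynomials of degree less than $l$ which satisfy $P_l(0)=\xi_l$. Take $\theta=(P_1,\dots,P_n)$ and $0<\delta<\min f$. The arms are as follows:

(i) The *main arm* pays $(1-\alpha)f/\delta$ with probability $\delta$, and otherwise pays nothing.

(ii) *Test arm* $i$, for $1\le i\le n$, pays an amount in $[0,(1-\alpha)\delta]$ which is a one-to-one function of $(P_1(\beta_i),\dots,P_n(\beta_i))$.

The main arm has the largest mean for every $\theta$, so the Bayes policy always plays it. Thus $V=1$, and $f$ has the meaning given to it in Section 4.

The values of $P_l$ at $k$ distinct non-zero points determine $\xi_l$ if $l\le k$. If $l>k$, they are uniformly distributed whatever the path. Hence, after any $k$ different test arms have been played, $\xi_k$ is known and the posterior law of the path is its conditional law given $\xi_k$. A repeated test leaves the posterior unchanged, as does a zero payment from the main arm.

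**Lemma 9.** Let $y$ be the state after $k<n$ different test arms, and no other arms, have been played. Suppose that $\gamma\ge0$ and
$$E\{(\gamma-u_{k+1})^+\mid\xi_k\}>bu_k+\delta F/(1-\alpha).\tag{7}$$
Then $Q(y,a,\gamma)<W(y,\gamma)$ unless $a$ is a new test arm.

**Proof.**

In every state $0\le W(\cdot,\gamma)\le F$. If $a$ is the main arm or a repeated test, it follows that
$$Q(y,a,\gamma)\le(1-\alpha)(u_k-\gamma)+\alpha W(y,\gamma)+\alpha\delta F.$$
So $Q(y,a,\gamma)=W(y,\gamma)$ would imply
$$W(y,\gamma)\le u_k-\gamma+\alpha\delta F/(1-\alpha).\tag{8}$$
Alternatively we may play a new test arm, then play the main arm for ever if $u_{k+1}>\gamma$, and otherwise stop. This gives
$$\begin{aligned}W(y,\gamma)&\ge-(1-\alpha)\gamma+\alpha E\{(u_{k+1}-\gamma)^+\mid\xi_k\}\\&=u_k-\gamma+\alpha\big[E\{(\gamma-u_{k+1})^+\mid\xi_k\}-bu_k\big].\end{aligned}\tag{9}$$
By (7), inequalities (8) and (9) are incompatible. ∎

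**Theorem 10.** For every $\alpha\in(0,1)$, $z\in[0,1)$ and $\varepsilon>0$ there is a bandit with $V=1$ and $\mu\ge z$ in which every forwards induction policy earns at most $\kappa_\alpha(z)+\varepsilon$.

**Proof.**

By continuity of $\kappa_\alpha$ we may assume that $z>0$. In both cases below, $f$ takes only the values $z$ and $K$, where $K$ is large. Hence $\mu\ge z$.

**Case 1: $1-z>b$.** Choose $c\in(b,1-z)$ and put $j_0=(1-z)/c>1$. We construct a tree in which each node carries a martingale value $u$, the minimum $w$ of the values along the path to that node, and a label $j$. Nodes with label $0$ are terminal. Every other node has $j\ge1$ and satisfies
$$w-z=jcu.\tag{10}$$
The root has $u=w=1$ and $j=j_0$.

At a non-terminal node, draw $J$ with the law of $\langle j-1\rangle$, so that $0\le J<j$. Given $J$, move to one of two children with label $J$ and values
$$u^-=\frac{z}{1-Jc},\qquad u^+=\begin{cases}uj/J,&J\ge1,\\K,&J=0.\end{cases}$$
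By (10), $0<z\le w(1-jc)$. Therefore $z\le u^-<w\le u<u^+$ for large $K$. Choose the probabilities of the two children so that the new value $u'$ has mean $u$ given $J$.

Write $w'=\min(w,u')$. If $J\ge1$, both children satisfy (10), and so $E(w'\mid J)=z+Jcu$. If $J=0$, the same formula holds in the limit $K\to\infty$. Consequently
$$E(w-u')^+=w-Ew'\ \longrightarrow\ jcu-(j-1)cu=cu>bu .$$

Let $f$ be the terminal value, and extend the shorter branches by single children to a common depth. There are finitely many non-terminal nodes, and their values do not depend on $K$. We can therefore fix $K$ so that, for all small $\delta$, inequality (7) holds at each of them for every $\gamma\ge w$.

Let $N$ be the depth at which the path reaches label $0$. It is one more than the first draw of $J$. Thus $N$ has the law of $\langle j_0\rangle$, and $E(f\mid N)=1$.

Suppose that a forwards induction policy has played new test arms in its first $k$ periods, where $k<N$. Its current stage began in some period $l\le k$. By (1), the rate of that stage is at least $V(X_l)=u_l$, and hence at least the current $w$. By Lemmas 1 and 9, it plays another new test arm. By induction it does so throughout the first $N$ periods. It therefore earns at most
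$$\delta+E(\alpha^Nf)=\delta+E\alpha^{\langle j_0\rangle}.$$
By (5), this is less than $\kappa_\alpha(z)+\varepsilon$ when $c$ is close to $b$ and $\delta$ is small.

**Case 2: $1-z\le b$.** Let $\theta=f\in\{z,K\}$ have mean $1$, and keep the main arm. Use a single test arm which pays $(1-\alpha)\psi f$, where $0<\psi<1$ and $(1-\psi)b<1-z$. This arm reveals $f$.

In the initial state the proof of Lemma 9 applies with $b$ replaced by $(1-\psi)b$, because the test adds $(1-\alpha)\psi$ to (9). We have $\Gamma(x)\ge1$, and $E(1-f)^+\to1-z$ as $K\to\infty$. So for large $K$ and small $\delta$, every forwards induction policy begins with the test. It earns at most $1-(1-\alpha)(1-\psi)$. By (5), this tends to $\kappa_\alpha(z)$ as $1-\psi$ increases to $(1-z)/b$. ∎

**Comments.**

1. By Theorems 8 and 10, the worst ratio of the forwards induction reward to the Bayes value is exactly $\kappa_\alpha(0)$. This is $0.5$ at $\alpha=0.5$, about $0.387$ at $\alpha=0.9$ and about $0.370$ at $\alpha=0.99$. Its infimum over $\alpha$ is $1/e$.

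2. In these examples one arm is known to be best, so information has no value. Forwards induction still pays for information, because bad news allows a stage to end early and so shrinks the denominator of its rate.

We next show that Theorem 7 is exact. The posterior means in the construction follow a discrete version of the extremal martingale of Dubins and Gilat (1978).

**Theorem 11.** Let $\alpha\in(0,1)$, $\varepsilon>0$ and a bounded non-degenerate distribution be given. There is a Bayesian problem in which $f$ has this distribution and every forwards induction policy earns at most $\mu+4\varepsilon$.

**Proof.**

Adding a constant multiple of $1-\alpha^Y$ to every reward adds that constant to all values and rates. We may therefore assume that $q(0+)=0$. Put $F=\sup q$.

Choose $s_*\in(0,1)$, just above $\inf\{s:q(s)>0\}$, so that $q(s_*)>0$ and $H(s_*)<\varepsilon$. The function
$$s\{q(s)-H(s)\}=\int_0^s\{q(s)-q(v)\}\,dv$$
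is non-decreasing and is positive at $s_*$. Hence $q-H\ge2\zeta$ on $[s_*,1)$ for some $\zeta\in(0,\varepsilon)$. Also $H$ is continuous and strictly increasing on $[s_*,1]$.

Choose $1=s_0>s_1>\dots>s_n=s_*$ with $H(s_{k-1})-H(s_k)\le\zeta$. Put $\ell_k=H(s_{k-1})+\zeta$ for $1\le k\le n+1$. These numbers are strictly decreasing, and
$$\ell_k\le H(s_k)+2\zeta\le q(s_k),\qquad1\le k\le n.\tag{11}$$

Let $\theta$ be uniform on $(0,1)$. Sojourns are either *long*, of length $L$, or *short*, of length $\delta<L$. Only rewards and sojourns are observed. The actions are as follows:

(i) Action $a_0$ is long and pays $(1-\alpha^L)q(\theta)$.

(ii) For $1\le k\le n$, action $a_k$ is long and pays $(1-\alpha^L)\ell_k$ if $\theta>s_k$. Otherwise it is short and pays nothing.

By (11), no action pays more than $(1-\alpha^Y)q(\theta)$. So it is optimal always to take $a_0$, and $f=q(\theta)$.

Until the first long sojourn, the state is one of the uniform laws $x_k$ on $(0,s_k)$. For $k<n$ put $v_k=\max\{\ell_{k+2},H(s_k)\}$, which is less than $\ell_{k+1}$. Choose $L$ so large that $\omega=\alpha^LF/(1-\alpha^L)$ satisfies $\omega<\varepsilon$ and $v_k+\omega<\ell_{k+1}$ for all $k<n$. The rate of a single use of $a_{k+1}$ in state $x_k$ tends to $\ell_{k+1}$ as $\delta\to0$. We can therefore fix $\delta$ so that $\Gamma(x_k)>v_k+\omega$ for all $k<n$.

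Let $k<n$ and $\gamma=\Gamma(x_k)$. Consider a plan which starts in some $x_j$ with $j>k$, or which starts in $x_k$ with $a_0$ or with some $a_i$, $i\ge k+2$. Every short sojourn contributes negatively to its net gain. Its first long sojourn has conditional mean reward at most $(1-\alpha^L)v_k$. Together with all that follows, that sojourn contributes at most
$$(1-\alpha^L)(v_k-\gamma)+\alpha^LF<0,$$
before discounting to the start of the plan. Thus $Q<0\le W$ for all these pairs of states and actions.

In state $x_k$, the actions $a_1,\dots,a_k$ pay nothing and leave the state unchanged, so they too have $Q<W$. By Lemma 1, a stage which begins in $x_k$ begins with $a_{k+1}$, and ends at once if the sojourn is short.

Forwards induction therefore tries $a_1,a_2,\dots,a_n$ in turn until a sojourn is long. If $s_k<\theta\le s_{k-1}$, it earns at most $\ell_k+\alpha^LF\le H(\theta)+3\varepsilon$. The values $\theta\le s_*$ contribute at most $s_*H(s_*)<\varepsilon$ in all. Integrating over $\theta$ completes the proof. ∎

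Taking $q(s)=\max(\ln s,-K)$ in (6) and letting $K\to\infty$ shows that the coefficient of $\sigma$ in Theorem 7 cannot be reduced.

Finally we consider two variants of forwards induction. The first is the class of cost-rate heuristics. The second is a *rolling policy*, which at every epoch finds a plan of maximal rate and uses only its first action.

**Theorem 12.** Let $\varepsilon>0$.

(a) For every $\alpha\in(0,1)$ and $n\ge1$ there is a bandit with $V>0$ in which every cost-rate heuristic with stages of at most $n$ decisions earns at most $\varepsilon V$.

(b) For every $\alpha\in(1/2,1)$ there is a bandit with $V>0$ in which every rolling policy earns at most $\varepsilon V$.

**Proof.**

(a) This is the familiar failure of limited lookahead to explore. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\{0,\dots,K-1\}$. A safe arm pays $1$, and test arm $i$ pays $\theta_i/(2K)$. There are also $K$ prize arms. The one numbered $\sum_i\theta_i \bmod K$ pays $B$, and the others pay nothing. Playing all the tests first shows that $V\ge\alpha^nB/(1-\alpha)$.

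Consider a stage which starts from the prior. Its length is fixed, so maximizing its rate means maximizing its reward. Any $n-1$ tests are independent of the winning number, so the stage finds the prize with probability at most $n/K$. Its expected prize payments are thus at most $n^2B/K$. Apart from these payments, a non-randomized policy which leaves the safe arm loses at least $\alpha^{n-1}/2$ by doing so.

For large $K$ the stage therefore uses only the safe arm, and the state does not change. The heuristic earns $1/(1-\alpha)$. It suffices to take $B\ge\alpha^{-n}/\varepsilon$ and then $K$ large.

(b) Since $b<1$, there is a positive two-valued random variable $\chi$ with mean $1$ and $E(1-\chi)^+>b$. Use the bandit of Lemma 9, with $u_k$ the product of $k$ independent copies of $\chi$. For small $\delta$, inequality (7) holds at every node of depth $k<n$ for all $\gamma\ge u_k$.

Since $\Gamma(X_k)\ge u_k$, Lemmas 1 and 9 show that a rolling policy plays test arms in its first $n$ periods. It earns at most $\delta+\alpha^n$, whereas $V=1$. Take $n$ large and then $\delta$ small. ∎

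**Comments.**

1. In the bandits of Theorem 12, forwards induction still earns at least $V/e$. Its guarantee depends both on optimizing the stopping time and on keeping to the plan until that time.

2. The bandits of Theorem 10 use rare large rewards. We have not determined whether a better constant holds for narrower families, such as Bernoulli arms with a common prize. Nor do we claim that the constant in Theorem 8(b) is best possible for fixed $d$.
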